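\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pl}{\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theo}{Theorem}

\title{\LARGE \bf
Envelope Approach to the Necessary Conditions of\\ Memory-Limited Decentralized Stochastic Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In memory-limited decentralized stochastic control (ML-DSC), each controller acts on its own finite-dimensional memory. Tottori and Kobayashi showed that an optimal controller minimizes a conditional expected Hamiltonian, determined by a Hamilton-Jacobi-Bellman (HJB) equation and a Fokker-Planck equation. We give a short proof based on one inequality: the value function is at most the cost of using any control for a while and the optimal control afterward. Differentiating that cost in the switching time gives the HJB equation and the minimum condition. We assume well-posed dynamics, continuous data of polynomial growth, and a continuous optimal control whose cost-to-go is $C^{1,2}$ with polynomial bounds. The diffusion may be degenerate and controlled, and no convexity is needed. At densities where the value function has sufficiently smooth first derivatives, the same inequality identifies its functional derivative with the HJB solution and gives the Bellman equation. For affine controls in the LQG problem, we recover the decentralized Riccati equation.
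\end{abstract}

\section{INTRODUCTION}
In communication and networked control, several controllers often pursue one objective while holding different information \cite{nayyar}.

Memory-limited decentralized stochastic control (ML-DSC), introduced by Tottori and Kobayashi \cite{source,journal}, models this situation by giving each controller a finite-dimensional memory. Their main result \cite[Theorem 2]{source} states that each optimal control minimizes the expected Hamiltonian conditioned on that controller's memory. The conditional law comes from a Fokker-Planck (FP) equation. The Hamiltonian contains the derivative $w=\delta V/\delta p$ of the value function on densities, which solves a Hamilton-Jacobi-Bellman (HJB) equation.

Two routes to this result are available. The first derives the Bellman equation on densities and differentiates it with respect to the density \cite{source,posc}, as in mean-field theory \cite{master}. The second, given for one controller in \cite{pmp}, is the simplest that we know. It obtains the minimum condition from an identity for the difference of two costs, but it returns to the first route for the relation $w=\delta V/\delta p$.

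In this paper, we replace both routes by one inequality, which bounds $V$ by the cost of switching to the optimal control. The bound depends on the switching time, the initial law, and the initial time, and it is attained along the optimal trajectory. The first-order conditions in these three variables give the minimum condition, the relation $w=\delta V/\delta p$, and the Bellman equation, respectively. We call this the envelope approach.

The calculations in \cite{source} leave well-posedness, integrability, and smoothness implicit. We state explicit assumptions in Sec.~\ref{sec: review}. In particular, the existence of an optimal control and the smoothness of $w$ are assumed here, as they are there. Derivatives of $V$ are assumed only for the statements in which they appear.

The ingredients of our argument have earlier sources. Conditional minimum principles go back to Fleming \cite{fleming} for diffusions and to Sandell \cite{sandell} for finite states and memories. Touching a value function by the cost of a fixed optimal plan is the envelope argument of \cite{envelope,barron}. Its linear form on probability laws is familiar from \cite{sondik}, and Bayer et al.\ \cite{bayer} identify the adjoint with an affine majorant of the value function on a belief space. Chertovskih et al.\ \cite{increment} differentiate the cost of a switched control in order to derive a cost increment formula, and a time-discretized counterpart of our minimum argument is \cite[Lemma 2]{pmp}. Our contribution is to combine the switching and envelope ideas into one short and complete proof for ML-DSC.

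We also treat the Linear-Quadratic-Gaussian (LQG) problem with continuous coefficients, block diagonal control cost, and nondegenerate initial law. Among affine controls, the minimum condition is equivalent to the equations of \cite[Theorem 3]{source}. An example shows that the condition is not sufficient for optimality.

Sec.~\ref{sec: review} recalls ML-DSC. Sec.~\ref{sec: envelope} presents the envelope approach and compares it with the earlier proofs. Sec.~\ref{sec: LQG} turns to the LQG problem, and Sec.~\ref{sec: conclusion} summarizes the results.

\section{REVIEW OF MEMORY-LIMITED DECENTRALIZED STOCHASTIC CONTROL}\label{sec: review}
This section recalls the general formulation of \cite{source} and fixes our assumptions.

\subsection{Problem formulation}
The extended state $s=(x,z^{1},\dots,z^{N})\in\R^{d_{s}}$ collects the system state $x$ and the memories $z^{i}$ of $N$ controllers. We write $s^{-i}$ for its components other than $z^{i}$. A control function is a tuple $u=(u^{1},\dots,u^{N})$ with $u^{i}=u^{i}(t,z^{i})\in\R^{d_{u}^{i}}$. It drives the stochastic differential equation (SDE)
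\begin{align}
	ds_{t}=b(t,s_{t},u)dt+\sigma(t,s_{t},u)d\omega_{t},\label{eq: SDE}
\end{align}
where $\omega$ is a standard Wiener process. Whenever a control function appears as an argument, it is evaluated at the current time and state.

Let $\E^{u}_{t,q}$ denote expectation when (\ref{eq: SDE}) starts at time $t$ with law $q$. The cost and the value function are
\begin{align}
	J_{t,q}[u]&:=\E^{u}_{t,q}\left[\int_{t}^{T}f(\tau,s_{\tau},u)d\tau+g(s_{T})\right],\\
	V(t,q)&:=\inf_{u\in\cU}J_{t,q}[u],
\end{align}
where $\cU$ is the class of admissible control functions. Given the initial law $p_{0}$, a control function $u^{*}\in\cU$ is optimal if it attains $V(0,p_{0})$.

For a control value $a$ and a function $\varphi$, the generator and the Hamiltonian are
\begin{align}
	&\cL_{a}\varphi:=b(t,s,a)^{\top}\nabla\varphi+\tfrac{1}{2}\tr\left(\sigma\sigma^{\top}(t,s,a)\nabla^{2}\varphi\right),\nonumber\\
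	&H(t,s,a,\varphi):=f(t,s,a)+\cL_{a}\varphi.\nonumber
\end{align}

\subsection{Assumptions}
Let $\cP$ be the set of probability laws on $\R^{d_{s}}$ with finite moments of all orders. Growth bounds are uniform in time.

\textbf{(A1)} The functions $b,\sigma,f,g$ are continuous and grow at most polynomially in the state and the control. The law $p_{0}$ belongs to $\cP$.

\textbf{(A2)} Each $u\in\cU$ is Borel and has polynomial growth. From every $(t,q)\in[0,T]\times\cP$, it gives a solution of (\ref{eq: SDE}), unique in law, with $\E\sup_{\tau}|s_{\tau}|^{k}<\infty$ for all $k$. These solutions form a Markov family. The class $\cU$ contains the time-independent control functions with components in $C_{c}^{\infty}$, and it is closed under switching from one member to another at a deterministic time.

For example, let $b$ and $\sigma$ be Lipschitz in the state and the control, uniformly in time. By standard SDE theory \cite{yong}, (A2) then holds for the Borel control functions that are Lipschitz in the memories, uniformly in time, and have $u(t,0)$ bounded.

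We call $\varphi\in C^{1,2}([0,T]\times\R^{d_{s}})$ \emph{regular} if $\varphi$, $\pl_{t}\varphi$, $\nabla\varphi$, and $\nabla^{2}\varphi$ have polynomial growth. For such $\varphi$, the stochastic integral in It\^{o}'s formula has mean zero, so that
\begin{align}
	&\E^{u}_{t,q}[\varphi(r,s_{r})]-\E_{q}[\varphi(t,s)]\nonumber\\
	&\qquad=\int_{t}^{r}\E^{u}_{t,q}\left[(\pl_{\tau}+\cL_{u})\varphi(\tau,s_{\tau})\right]d\tau.\label{eq: Ito}
\end{align}
In particular, the law $p_{t}$ of $s_{t}$ under $u^{*}$, started from $p_{0}$, is a weak solution of the FP equation
\begin{align}
	\pl_{t}p_{t}=\cL_{u^{*}}^{\dagger}p_{t},\label{eq: FP}
\end{align}
where $\dagger$ denotes the adjoint. We write $p_{t}(s^{-i}|z^{i})$ for the corresponding conditional law given $z^{i}$.

\section{ENVELOPE APPROACH}\label{sec: envelope}
This section derives the basic inequality and states its consequences.

\subsection{Derivation of optimal control function}
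For $u^{*}\in\cU$, define the cost-to-go
\begin{align}
	w(t,s):=J_{t,\delta_{s}}[u^{*}],
\end{align}
where $\delta_{s}$ is the point mass at $s$. Start from $(t,q)$, use any $v\in\cU$ until time $r\in[t,T]$, and use $u^{*}$ afterward. By the Markov property, the resulting cost is
\begin{align}
	F_{v}(t,q,r):=\E^{v}_{t,q}\left[\int_{t}^{r}f(\tau,s_{\tau},v)d\tau+w(r,s_{r})\right].\label{eq: F}
\end{align}
The switched control is admissible, and hence
\begin{align}
	V(t,q)\leq F_{v}(t,q,r).\label{eq: bound}
\end{align}
If $u^{*}$ is optimal, the bound is attained at $q=p_{t}$ and $r=t$:
\begin{align}
	V(t,p_{t})=\E_{p_{t}}[w(t,s)]=F_{v}(t,p_{t},t).\label{eq: touch}
\end{align}
Indeed, if some control were cheaper than $u^{*}$ from $(t,p_{t})$, then switching to it at time $t$ would improve on $u^{*}$ from $(0,p_{0})$.

Varying $r$ gives the HJB equation and the minimum condition of \cite[Theorem 2]{source}.

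\begin{theo}\label{theo: main}
Assume (A1) and (A2). Let $u^{*}$ be an optimal control function that is continuous and has a regular cost-to-go $w$. Then $w$ is the unique regular solution of the HJB equation
\begin{align}
	-\pl_{t}w(t,s)=H(t,s,u^{*},w),\quad w(T,s)=g(s).\label{eq: HJB}
\end{align}
For every $t\in[0,T]$, every $i$, and $p_{t}$-almost every $z^{i}$,
\begin{align}
	&u^{i*}(t,z^{i})\in\argmin_{a\in\R^{d_{u}^{i}}}\nonumber\\
	&\qquad\E_{p_{t}(s^{-i}|z^{i})}\left[H\left(t,s,(u^{-i*},a),w\right)\right],\label{eq: min}
\end{align}
where $p_{t}$ is the law of the optimal process, which solves (\ref{eq: FP}), and $(u^{-i*},a)$ is $u^{*}$ with its $i$th component replaced by $a$.
\end{theo}

\begin{proof}
See Appendix A.
\end{proof}

Continuity of $u^{*}$ serves only to remove exceptional sets. Without it, for almost every $t$, (\ref{eq: HJB}) holds $p_{t}$-almost everywhere and (\ref{eq: min}) holds as stated. This is shown at the end of Appendix A.

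We next vary $q$ and $t$. By $\delta V(t,p)/\delta p$ we mean a function $\phi\in L^{1}(p)$ such that
\begin{align}
	\frac{d}{d\varepsilon}V\left(t,(1+\varepsilon\psi)p\right)\Big|_{\varepsilon=0}=\E_{p}[\psi\phi]\label{eq: derivative}
\end{align}
for every bounded Borel $\psi$ with $\E_{p}[\psi]=0$. Its additive constant, which does not affect $H$, is fixed by $\E_{p}[\phi]=V(t,p)$.

\begin{theo}\label{theo: Bellman}
Assume (A1) and (A2). Let $0\leq t<T$, and let $p\in\cP$ have a density. Suppose that $V(t,p)$ is attained by a continuous $u^{*}\in\cU$ with a regular cost-to-go $w$, and that $\delta V(t,p)/\delta p$ exists and is $C^{2}$ in $s$. Then
\begin{align}
	\frac{\delta V(t,p)}{\delta p}(s)=w(t,s)\quad\text{for $p$-almost every $s$},\label{eq: identify}
\end{align}
and (\ref{eq: min}) holds with $p$ and $\delta V(t,p)/\delta p$ in place of $p_{t}$ and $w$. If also $t>0$ and $\pl_{t}V(t,p)$ exists, then the Bellman equation holds at $(t,p)$:
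\begin{align}
	-\pl_{t}V(t,p)=\E_{p}\left[H\left(t,s,u^{*},\frac{\delta V(t,p)}{\delta p}\right)\right].\label{eq: Bellman}
\end{align}
\end{theo}

\begin{proof}
See Appendix B.
\end{proof}

By (\ref{eq: touch}), the control of Theorem \ref{theo: main} attains $V(t,p_{t})$. Thus (\ref{eq: identify}) identifies our $w$ with the function that \cite{source} defines as $\delta V(t,p_{t})/\delta p$. The two agree everywhere if the density of $p_{t}$ is positive. Since $V(T,p)=\E_{p}[g]$ by definition, Theorem \ref{theo: Bellman} also gives \cite[Theorem 1]{source} under the stated regularity.

\subsection{Comparison with Bellman and Pontryagin approaches}
The Bellman approach \cite{source,posc} proves (\ref{eq: Bellman}) first. It then differentiates that equation in $p$ and restricts the result to the optimal trajectory. Since (\ref{eq: Bellman}) already contains $\delta V/\delta p$ and a minimizer depending on $p$, this involves a second functional derivative and the differentiation of a minimum. In our proof, Theorem \ref{theo: main} uses no derivative of $V$, and Theorem \ref{theo: Bellman} uses only first derivatives at one point.

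The Pontryagin approach \cite{pmp} first expresses the difference of two costs as an integral of Hamiltonians against the density of the perturbed process. The perturbation must then be shrunk, and its density replaced by $p_{t}$ in the limit. This gives (\ref{eq: min}) for almost every $t$, while (\ref{eq: identify}) is taken from the Bellman approach \cite[Proposition 2]{pmp}.

Our switched control is the usual needle variation. However, (\ref{eq: F}) evaluates needles of all lengths along a single process, whose law at time $t$ is exactly $p_{t}$. The cost-difference lemma and the limit of perturbed densities are therefore replaced by one derivative of a scalar function at its minimum. The same derivative proves the HJB equation. The larger saving is that (\ref{eq: identify}) and (\ref{eq: Bellman}) follow from the same bound, so the Bellman approach is not needed for any part of the result.

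\section{LINEAR-QUADRATIC-GAUSSIAN PROBLEM}\label{sec: LQG}
This section determines the affine solutions of (\ref{eq: min}) in the LQG problem of \cite{source}.

\subsection{Problem formulation}
Let $\sigma=\sigma(t)$ and
\begin{align}
	b=As+Bu,\quad f=s^{\top}Qs+u^{\top}Ru,\quad g=s^{\top}Ps,\nonumber
\end{align}
where $B=(B_{1},\dots,B_{N})$, $Q\succeq O$, $P\succeq O$, and $R\succ O$ is block diagonal with blocks $R_{ii}$. The matrices $A,B,\sigma,Q,R$ are continuous in time. The initial law is $\mathcal{N}(\mu_{0},\Sigma_{0})$ with $\Sigma_{0}\succ O$, and $\cU$ is the Lipschitz class of Sec.~\ref{sec: review}. We call a control function \emph{affine} if each $u^{i}$ is affine in $z^{i}$ with coefficients continuous in time.

\subsection{Derivation of decentralized Riccati equation}
Let $C_{i}$ be the matrix with $C_{i}s=z^{i}$, and put
\begin{align}
	&S_{i}:=B_{i}R_{ii}^{-1}B_{i}^{\top},\qquad S:=\textstyle\sum_{i}S_{i},\nonumber\\
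	&K_{i}:=\Sigma C_{i}^{\top}(C_{i}\Sigma C_{i}^{\top})^{-1}C_{i},\qquad\hat{s}:=s-\mu.\nonumber
\end{align}
Under $\mathcal{N}(\mu,\Sigma)$, the conditional mean of $\hat{s}$ given $z^{i}$ is $K_{i}\hat{s}$.

\begin{theo}\label{theo: LQG}
In this LQG problem, an affine control function has a regular cost-to-go. It satisfies (\ref{eq: min}) for all $t$ and $i$, with its own law and cost-to-go, if and only if
\begin{align}
	u^{i}(t,z^{i})=-R_{ii}^{-1}B_{i}^{\top}(\Phi K_{i}\hat{s}+\Psi\mu),\label{eq: LQG control}
\end{align}
where $\mu$ and the symmetric matrices $\Sigma\succ O$, $\Psi$, $\Phi$ solve
\begin{align}
	\dot{\mu}&=(A-S\Psi)\mu,\label{eq: mu}\\
	\dot{\Sigma}&=\sigma\sigma^{\top}+\bar{A}\Sigma+\Sigma\bar{A}^{\top},\label{eq: Sigma}\\
	-\dot{\Psi}&=Q+A^{\top}\Psi+\Psi A-\Psi S\Psi,\label{eq: Psi}\\
	-\dot{\Phi}&=Q+A^{\top}\Phi+\Phi A-\Phi S\Phi\nonumber\\
	&\quad+\textstyle\sum_{i}(I-K_{i})^{\top}\Phi S_{i}\Phi(I-K_{i})\label{eq: Phi}
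\end{align}
on $[0,T]$, with $\bar{A}:=A-\sum_{i}S_{i}\Phi K_{i}$, $\mu(0)=\mu_{0}$, $\Sigma(0)=\Sigma_{0}$, and $\Psi(T)=\Phi(T)=P$. In particular, an optimal control function that is affine has this form.
\end{theo}

\begin{proof}
See Appendix C.
\end{proof}

Equation (\ref{eq: Phi}) is the decentralized Riccati equation of \cite{source}. The proof of \cite[Theorem 3]{source} verifies a Gaussian and quadratic ansatz, which is the ``if'' part above. Neither that proof nor ours shows that a global optimum must be affine. In discrete time, this is known to fail \cite{witsenhausen}.

\subsection{Example}
As noted in \cite{pmp}, the minimum condition is not sufficient in general. The following example shows this within the LQG problem.

Let $N=2$, $T=2$, and $s_{0}\sim\mathcal{N}(0,I)$ in $\R^{3}$, with
\begin{align}
	&dx_{t}=u_{t}^{2}dt,\quad dz_{t}^{1}=0,\quad dz_{t}^{2}=u_{t}^{1}dt,\nonumber\\
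	&f=|u|^{2},\quad g=4(x-z^{1})^{2}.\nonumber
\end{align}
The zero control has $w=g$ and cost $8$. Its Hamiltonian is $|u|^{2}+8(x-z^{1})u^{2}$, and $\E[x-z^{1}|z^{2}]=0$. It therefore satisfies (\ref{eq: min}), with a unique minimizer for each controller.

Now use $u=(z^{1},0)$ on $[0,1)$ and $u=(0,z^{2}/2)$ on $[1,2]$. The running cost is $1+1/2$. At the final time, $x-z^{1}$ equals $x_{0}+(z_{0}^{2}-z_{0}^{1})/2$, so the terminal cost is $6$. The total is $15/2<8$. Hence the formulas of \cite{source} cannot be read as sufficient conditions.

\section{CONCLUSION}\label{sec: conclusion}
We derived the necessary conditions of ML-DSC from the cost of switching to the optimal control. Under (A1) and (A2), for a continuous optimal control with a regular cost-to-go, the derivative in the switching time gives the HJB equation and the minimum condition. Under the additional hypotheses of Theorem \ref{theo: Bellman}, the derivatives in the initial law and the initial time give $w=\delta V/\delta p$ and the Bellman equation. The existence and regularity of optimal controls are separate questions that we have not addressed.

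\section*{APPENDIX}
\subsection{Proof of Theorem \ref{theo: main}}
Let $t<T$, and let $v\in\cU$ be continuous. Apply (\ref{eq: Ito}) to the last term of (\ref{eq: F}). The expected integrands are continuous in time by path continuity and dominated convergence. Hence
\begin{align}
	\pl_{r}F_{v}(t,q,r)\big|_{r=t+}=\E_{q}\left[\pl_{t}w+H(t,s,v,w)\right].\label{eq: slope}
\end{align}

\emph{HJB equation.} Take $v=u^{*}$ and $q=\delta_{s}$. Switching from $u^{*}$ to itself changes nothing, so (\ref{eq: slope}) is zero. This is (\ref{eq: HJB}), which extends to $t=T$ by continuity. The terminal condition holds by definition. If $\varphi$ is any regular solution, (\ref{eq: Ito}) with $r=T$ gives $\varphi=w$. This step does not use optimality.

\emph{Minimum condition.} Take $q=p_{t}$, and let $v$ be time-independent with components in $C_{c}^{\infty}$. By (\ref{eq: bound}) and (\ref{eq: touch}), $F_{v}(t,p_{t},r)$ is smallest at $r=t$, so (\ref{eq: slope}) is nonnegative. With (\ref{eq: HJB}), this reads
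\begin{align}
	\E_{p_{t}}[H(t,s,v,w)]\geq\E_{p_{t}}[H(t,s,u^{*},w)].\label{eq: team}
\end{align}
Both sides are continuous in $t$, so (\ref{eq: team}) also holds at $t=T$.

\emph{Conditioning on the memory.} Fix $t$. Inequality (\ref{eq: team}) extends to all Borel $v^{j}(z^{j})$ of polynomial growth. Indeed, choose $k\geq1$ with $|H(t,s,a,w)|\leq C(1+|s|^{k}+|a|^{k})$, and approximate each $v^{j}$ in $L^{k}(p_{t})$ by $C_{c}^{\infty}$ functions of $z^{j}$. A subsequence converges almost everywhere and is dominated in $L^{k}$, so dominated convergence applies.

Let $h(z^{i},a)$ be the conditional expectation in (\ref{eq: min}), and let
\begin{align}
	Z_{a}:=\{z^{i}:h(z^{i},a)<h(z^{i},u^{i*}(t,z^{i}))\}.\nonumber
\end{align}
Let $v$ equal $u^{*}(t,\cdot)$, except that $v^{i}=a$ on $Z_{a}$. Then (\ref{eq: team}) forces $Z_{a}$ to be null. Thus almost every $z^{i}$ lies outside $Z_{a}$ for all rational $a$. For almost every $z^{i}$, the conditional law has all moments, so $h(z^{i},\cdot)$ is continuous. This proves (\ref{eq: min}).

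\emph{Discontinuous controls.} Suppose that $u^{*}$ is only Borel, with the other hypotheses unchanged. Under $u^{*}$, the process $\int_{0}^{t}f\,d\tau+w(t,s_{t})$ is a martingale by the Markov property. Its It\^{o} drift $\pl_{t}w+H(t,s_{t},u^{*},w)$ therefore vanishes almost surely for almost every $t$. At such times, the preceding two steps apply unchanged.

\subsection{Proof of Theorem \ref{theo: Bellman}}
Write $\phi:=\delta V(t,p)/\delta p$. By (\ref{eq: bound}) with an immediate switch, the function
\begin{align}
	(\tau,q)\mapsto\E_{q}[w(\tau,s)]-V(\tau,q)\nonumber
\end{align}
is nonnegative. It vanishes at $(t,p)$, and so do its two-sided derivatives there.

Differentiating along $q=(1+\varepsilon\psi)p$ gives $\E_{p}[\psi(w-\phi)]=0$ for every bounded $\psi$ of mean zero. Since $\E_{p}[w-\phi]=0$, this holds for every bounded $\psi$, which proves (\ref{eq: identify}). If $t>0$ and $\pl_{t}V(t,p)$ exists, differentiating in $\tau$ and using (\ref{eq: HJB}) gives
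\begin{align}
	-\pl_{t}V(t,p)=-\E_{p}[\pl_{t}w]=\E_{p}[H(t,s,u^{*},w)].\nonumber
\end{align}
Moreover, (\ref{eq: min}) holds at $(t,p)$, because Appendix A uses optimality only through the equality $V(t,p)=\E_{p}[w(t,s)]$.

It remains to replace $w$ by $\phi$ inside $H$. The gradient of a $C^{1}$ function vanishes Lebesgue-almost everywhere on its zero set, because that set is a hypersurface near any point with nonzero gradient. Apply this to $w(t,\cdot)-\phi$ and then to its first derivatives. As $p$ has a density, the gradients and Hessians of $w(t,\cdot)$ and $\phi$ agree $p$-almost everywhere. At those points, the two Hamiltonians agree for all control values.

\subsection{Proof of Theorem \ref{theo: LQG}}
Write an affine control function as $u=\bar{u}-G\hat{s}$, where $\mu$ is the mean of its process, and let $G_{i}$ be the $i$th block row of $G$. Put $A_{G}:=A-BG$. The law of the process is $\mathcal{N}(\mu,\Sigma)$, where
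\begin{align}
	\dot{\mu}=A\mu+B\bar{u},\quad\dot{\Sigma}=\sigma\sigma^{\top}+A_{G}\Sigma+\Sigma A_{G}^{\top},\label{eq: moments}
\end{align}
and $\Sigma\succ O$ because $\Sigma_{0}\succ O$. Define $\Phi,\lambda,\beta$ by the linear equations
\begin{align}
	-\dot{\Phi}&=Q+G^{\top}RG+A_{G}^{\top}\Phi+\Phi A_{G},\label{eq: Lyapunov}\\
	-\dot{\lambda}&=Q\mu+A^{\top}\lambda-G^{\top}(R\bar{u}+B^{\top}\lambda),\label{eq: lambda}\\
	-\dot{\beta}&=\mu^{\top}Q\mu+\bar{u}^{\top}R\bar{u}+\tr(\sigma\sigma^{\top}\Phi),\nonumber
\end{align}
with terminal values $P$, $P\mu(T)$, and $\mu(T)^{\top}P\mu(T)$. Substitution shows that the regular function
\begin{align}
	w=\hat{s}^{\top}\Phi\hat{s}+2\lambda^{\top}\hat{s}+\beta\nonumber
\end{align}
solves (\ref{eq: HJB}) for this control. By (\ref{eq: Ito}), it is the cost-to-go.

The terms in (\ref{eq: min}) that depend on $a$ are
\begin{align}
	a^{\top}R_{ii}a+2a^{\top}B_{i}^{\top}(\Phi K_{i}\hat{s}+\lambda).\nonumber
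\end{align}
Since $\Sigma\succ O$, condition (\ref{eq: min}) is therefore equivalent to
\begin{align}
	G_{i}=R_{ii}^{-1}B_{i}^{\top}\Phi K_{i},\qquad\bar{u}=-R^{-1}B^{\top}\lambda.\label{eq: gains}
\end{align}

Assume (\ref{eq: gains}). Then $A_{G}=\bar{A}$, which gives (\ref{eq: Sigma}). Expanding the products in (\ref{eq: Phi}) shows that it coincides with (\ref{eq: Lyapunov}). The standard Riccati equation (\ref{eq: Psi}) has a symmetric solution on $[0,T]$ because $Q,P\succeq O$ and $R\succ O$ \cite{yong}. By (\ref{eq: moments}) and (\ref{eq: lambda}), the difference $e:=\lambda-\Psi\mu$ satisfies
\begin{align}
	\dot{e}=-(A-S\Psi)^{\top}e,\qquad e(T)=0.\nonumber
\end{align}
Thus $\lambda=\Psi\mu$, which gives (\ref{eq: LQG control}) and (\ref{eq: mu}).

Conversely, take a solution of (\ref{eq: mu})--(\ref{eq: Phi}), put $\lambda:=\Psi\mu$, and define $G$ and $\bar{u}$ by (\ref{eq: gains}). The same identities give (\ref{eq: moments})--(\ref{eq: lambda}). By uniqueness for linear equations, $\mu,\Sigma$ and $\Phi,\lambda$ are the coefficients of the law and the cost-to-go of (\ref{eq: LQG control}). Hence (\ref{eq: gains}) gives (\ref{eq: min}). The last assertion of the theorem follows from Theorem \ref{theo: main}.

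\end{document}
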